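# A LINEAR-TIME-PER-DIGIT ALGORITHM FOR MINIMIZING A SUM OF EUCLIDEAN NORMS OF BOUNDED TREEWIDTH, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical interior-point methods minimize a sum of $m$ Euclidean norms with about $\sqrt m$ Newton systems per digit of accuracy. For the shortest network under a full Steiner topology on $N$ points in the plane, Xue and Ye obtained in this way $O(N\sqrt N)$ operations per digit. Later randomized methods for small treewidth replace the factor $\sqrt N$ by a power of $\log N$. In this paper the factor is removed. Given a sum of $m$ norms in $R^d$ and a tree decomposition with $O(m)$ bags of at most $k$ variables, our deterministic algorithm reaches relative error $\epsilon$ in $O(mdk^2\log(2k)\log(2k/\epsilon))$ operations of exact real arithmetic with square roots. In particular, in fixed dimension, the shortest network under any weighted tree topology with $N$ vertices is approximated within a factor $1+\epsilon$ in $O(N\log(2/\epsilon))$ operations, whether or not it is degenerate. The result extends to multifacility location in fixed dimension on graphs of bounded treewidth.

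## 1. Introduction

This paper is motivated by a gap between two problems on a tree. If some vertices have fixed positions, the others can be placed so as to minimize the sum of the squared edge lengths in linear time, by Gaussian elimination. We ask whether each digit of the minimum of the unsquared lengths can be had at the same price. The smallest case is Fermat's problem of joining three points to a fourth. Its descendants, facility location and the Steiner minimal tree (SMT) problem under a given topology, both ask for the minimum of a sum of Euclidean norms.

For a single facility, the classical method is that of Weiszfeld [21], and Cohen et al. [5] gave a nearly linear time algorithm. Xue, Rosen, and Pardalos [22] solved the Euclidean multifacility location (EMFL) problem in polynomial time through its dual. For a general sum of $m$ norms in $R^d$ with $n$ variables, Xue and Ye [23, Theorem 5.2] reached absolute error $\epsilon$ in $O(\sqrt m(\log(\bar c/\epsilon)+\log m))$ iterations of cost $O(n^3+mn^2d)$, where $\bar c$ bounds the constant vectors. Manoj and Ovsiankin [18] reached relative error $\epsilon$ with $\tilde O(\sqrt n/\epsilon)$ linear systems. Here $\tilde O$ hides logarithmic factors.

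For a full Steiner topology on $N$ points in the plane, Hwang [13] found the shortest network in linear time when it is nondegenerate. Hwang and Weng [14] found it in $O(N^2)$ time when its vertex degrees are at most three. Xue and Ye [23, Theorem 6.4] dropped these conditions and reached absolute error $\epsilon$ in
$$O\big(N\sqrt N(\log(\bar c/\epsilon)+\log N)\big)\tag{1.1}$$
operations, with $\bar c$ the diameter of the given points.

The best later bound known to us comes from general solvers. Dong, Lee, and Ye [9, Theorem 1.3] solve convex programs with $m$ blocks of constant dimension and treewidth $\tau$ in expected time $\tilde O(m\tau^2\log(1/\epsilon))$, apart from logarithms of a conditioning parameter. Applied to the dual of the tree problem, this gives a randomized bound $N(\log N)^{O(1)}\log(1/\epsilon)$. Gu and Song [11] and Dong et al. [8] lower the exponent of $\tau$ by fast matrix multiplication, but their bounds also contain powers of $\log m$. For dense linear programs, Jiang, Kyng, and Zöcklein [15] recently matched the cost of one linear system per digit, up to a subpolynomial factor.

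In this paper we replace (1.1) by the deterministic bound
$$O\big(N\log(2/\epsilon)\big)$$
for *relative* error $\epsilon$. The bound is optimal in $N$, is independent of the coordinates, and holds for weighted trees in every fixed dimension. It follows from a general theorem for sums of norms, in which the cost per term and per digit depends only on $d$ and on the width of a given decomposition. The gain over [8, 9, 11] is for small width; we claim no record for dense problems.

Several ingredients are borrowed. Updating a barrier Hessian only where it has changed goes back to Karmarkar [16]. Controlling centrality term by term is the idea of robust interior-point methods [3, 6, 17]. Keeping Schur complements on a separator tree, with implicit iterates and low-rank updates, is taken from [7, 8]. Our hierarchy comes from tree contraction [1, 19], and our initial point imitates nested iteration in multigrid [4].

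The new ingredient is a replacement for the soft-maximum potential and the random sketches, which cost logarithmic factors in [9]. Each term has its own time step, as in multirate integration [10], together with a trust region that shrinks when the term moves fast. One energy inequality then bounds the number of updates by $O(m)$ per digit. The Schur complements themselves reveal which terms are due for an update. Large clusters are visited rarely enough that the work is summable over the hierarchy, somewhat as in the shortest path algorithm of [12].

Section 2 states the problem and defines the hierarchy, and section 3 introduces the barrier. Section 4 analyzes the path-following scheme. Section 5 implements it and proves the general bound. Section 6 treats small treewidth, the EMFL problem, and the SMT problem, and section 7 contains closing remarks.

## 2. The basic problem

Given $c_i\in R^d$ and $A_i\in R^{n\times d}$ for $i=1,\dots,m$, we seek
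$$f^*=\min_{u\in R^n}f(u),\qquad f(u)=\sum_{i=1}^m\|c_i-A_i^Tu\|.\tag{2.1}$$
The minimum is attained, being the distance from a point to a subspace in a norm. For $0<\epsilon\le1$, a point $u$ has *relative error* $\epsilon$ if $f(u)\le(1+\epsilon)f^*$. One term is a least-squares problem, so we assume $m\ge2$. Arithmetic operations, square roots, and comparisons on real numbers have unit cost, as do index and pointer operations.

Term $i$ comes with a set $V_i$ of variables, which are said to *occur* in it. The rows of $A_i$ outside $V_i$ are zero and are not stored. Every variable occurs in some term.

**DEFINITION 2.1.** *Let $\beta=13/14$. A hierarchy of size $M$ is a sequence $\mathcal P_0,\dots,\mathcal P_R$ of partitions of $\Omega=\{1,\dots,m\}$ with the following properties. The partition $\mathcal P_0$ consists of singletons, and $\mathcal P_R$ is the first one equal to $\{\Omega\}$. Each member of $\mathcal P_{h+1}$ is a member of $\mathcal P_h$ or the union of two such members. Finally, $|\mathcal P_h|\le M\beta^h$ for every $h$.*

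The members of these partitions are called *clusters*. They form a binary tree with root $\Omega$. The *rank* $h(C)$ is the first $h$ with $C\in\mathcal P_h$.

A variable is *interior* to $C$ if it occurs only in terms of $C$. It belongs to the *boundary* $\partial C$ if it occurs both in $C$ and outside $C$. Put $F_C=V_i$ if $C=\{i\}$, and $F_C=\partial C'\cup\partial C''$ if $C$ has children $C'$ and $C''$. The hierarchy has *width* at most $k$, where $k\ge1$, if $|F_C|\le k$ for all $C$.

The set $E_C=F_C\setminus\partial C$ consists of the variables interior to $C$ but to no child of $C$. Thus the sets $E_C$ partition the variables. All these sets are found in $O(mk^2)$ operations by counting occurrences from the singletons upward.

A hierarchy organizes Gaussian elimination. For vectors $b_i$ and positive definite matrices $G_i$, consider the quadratic form
$$q_C(\xi,s)=\sum_{i\in C}(sb_i-A_i^T\xi)^TG_i(sb_i-A_i^T\xi),\qquad \xi\in R^n,\ s\in R.\tag{2.2}$$
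Let $Q_C(\xi_{\partial C},s)$ be its minimum over the interior variables. Put $\Phi_C=q_C$ for a singleton and $\Phi_C=Q_{C'}+Q_{C''}$ otherwise. Then $Q_C$ is the minimum of $\Phi_C$ over $\xi_{E_C}$. Identify forms with matrices and order $E_C$ first. If the leading block $P$ is nonsingular, the minimum and the minimizer are given by
$$\Phi_C=\begin{pmatrix}P&B\\B^T&Z\end{pmatrix},\qquad Q_C=Z-B^TP^{-1}B,\qquad \xi_{E_C}=-P^{-1}B\begin{pmatrix}\xi_{\partial C}\\ s\end{pmatrix}.\tag{2.3}$$

After $O(mdk^2)$ operations we may assume that
$$d\le k+1\quad\text{and}\quad A=(A_1,\dots,A_m)\text{ has full row rank}.\tag{2.4}$$
For the first condition, note that $\|sc_i-A_i^T\xi\|^2$ is a positive semidefinite form in at most $k+1$ variables. If $d>k+1$, we replace the data of the term by a Cholesky factor of this form.

For the second, carry out the elimination one variable at a time with $G_i=I$ and $b_i=c_i$. A zero pivot means that the corresponding row of $A$ depends on earlier rows. We set that variable to zero and delete it, which preserves the range of $A^T$. There are at most $md$ nonzero pivots, each costing $O(k^2)$.

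Under (2.4), every block $P$ is positive definite, because it is a Schur complement of a principal submatrix of $\sum_iA_iG_iA_i^T$. Since $\sum_C|E_C|=n\le md$, all matrices $\Phi_C$, $P^{-1}$, and $Q_C$ can be computed in $O(mdk^2)$ operations.

## 3. Barrier formulation

The dual of (2.1) maximizes $\sum_ic_i^Tx_i$ subject to $\sum_iA_ix_i=0$ and $\|x_i\|\le1$. On the open unit ball, the barrier $-\log(1-\|x\|^2)$ has gradient and Hessian
$$g(x)=\frac{2x}{1-\|x\|^2},\qquad H(x)=\frac{2I}{1-\|x\|^2}+g(x)g(x)^T.$$
Write $\|z\|_x=(z^TH(x)z)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. Since $H\succeq gg^T$, we have $\|g(x)\|_x^*\le1$.

The barrier is self-concordant. Hence, if $a=\|z\|_x<1$, then $x+z$ lies in the open ball and $(1-a)^2H(x)\preceq H(x+z)\preceq(1-a)^{-2}H(x)$; see [20, Theorem 2.1.1]. Inverting these inequalities, and integrating them along the segment, gives
$$\|p\|_{x+z}^*\le\frac{\|p\|_x^*}{1-a},\qquad \|g(x+z)-g(x)-H(x)z\|_x^*\le\frac{a^2}{1-a}.\tag{3.1}$$

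Fix weights $w_i\ge1$ with sum $W$. A *state* is a triple $(t,v,x)$ with $t>0$, $v\in R^n$, $\|x_i\|<1$, and $\sum_iA_ix_i=0$. Its residuals and centrality errors are
$$y_i=tc_i-A_i^Tv,\qquad e_i=y_i/w_i-g(x_i).$$

Small errors imply near optimality. For every $u$,
$$f(u)\ge\sum_ix_i^T(c_i-A_i^Tu)=\frac1t\sum_ix_i^Ty_i,$$
so $f(v/t)-f^*\le t^{-1}\sum_i(\|y_i\|-x_i^Ty_i)$. The $i$th summand is the maximum of $y_i^Tz$ over $\|x_i+z\|\le1$. For such a $z$, put $\alpha=g(x_i)^Tz$. The constraint reads $\alpha+\|z\|^2/(1-\|x_i\|^2)\le1$. Therefore $\alpha\le1$ and
$$\|z\|_{x_i}^2\le2(1-\alpha)+\alpha^2\le(2-\alpha)^2.$$
If $\|e_i\|^*_{x_i}\le1$, it follows that $y_i^Tz/w_i\le\alpha+(2-\alpha)=2$. This proves the following lemma.

**LEMMA 3.1.** *If a state has $\|e_i\|_{x_i}^*\le1$ for all $i$, then $f(v/t)-f^*\le2W/t$.* □

## 4. A path-following algorithm with individual time steps

Assume (2.4), and let $u^0$ be a point with $f(u^0)>0$. Our aim is to reach $f(u)-f^*\le\epsilon f(u^0)$. Set
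$$\delta=10^{-3},\qquad w_i=1+\frac{m\|c_i-A_i^Tu^0\|}{f(u^0)},\qquad t_0=\frac{48\delta^2m}{f(u^0)},\qquad T=\frac{4m}{\epsilon f(u^0)}.\tag{4.1}$$
Then $W=2m$, and $L=\log(T/t_0)$ satisfies $1\le L=O(\log(2/\epsilon))$. We start from the state $(t_0,t_0u^0,0)$, in which $\|e_i\|_0^*\le48\delta^2$, and increase $t$ to $T$.

Each term has an integer *level* $j_i\ge0$ and *reference values* $\bar t_i,\bar x_i,\bar e_i$. Initially the level is zero and the reference values are the starting values of $t,x_i,e_i$. The scaled age and displacement of the term are
$$\sigma_i=8^{j_i}\,\frac{t-\bar t_i}{\bar t_i},\qquad \rho_i=\frac{2^{j_i}}{\delta}\,\|x_i-\bar x_i\|_{\bar x_i}.$$
As $t$ grows, we move $v$ and $x$ so as to preserve $\sum_iA_ix_i=0$ and the linear equations
$$y_i/w_i=g(\bar x_i)+H(\bar x_i)(x_i-\bar x_i)+(1-2^{-j_i}\sigma_i)\bar e_i.\tag{4.2}$$
With a dot for $d/dt$, this means
$$\dot x_i=G_i(b_i-A_i^T\dot v),\qquad G_i=(w_iH(\bar x_i))^{-1},\qquad b_i=c_i+w_i4^{j_i}\bar e_i/\bar t_i,\tag{4.3}$$
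where $\dot v$ is the unique solution of $\sum_iA_iG_iA_i^T\dot v=\sum_iA_iG_ib_i$.

To *renew* term $i$ is to change its level by the rule below and then reset its reference values to the current $t,x_i,e_i$.

- If $\sigma_i\ge1/4$, the renewal is *slow*, and the level becomes $\max\{j_i-1,0\}$.
- If $\sigma_i<1/4$, the renewal is *fast*, and the level becomes $j_i+1$.

A renewal leaves the state unchanged, and (4.2) holds after it by the definition of $e_i$.

A *run* consists of finitely many steps within $[t_0,T]$. Each step moves along (4.3) and then renews some terms. The renewals of a term divide the run into its *epochs*, the last of which is unfinished. A run is *admissible* if, for every $i$,
$$\sigma_i+\rho_i\le1\ \text{ at all times},\qquad \sigma_i+\rho_i\ge\tfrac12\ \text{ just before each renewal of }i.\tag{4.4}$$
The first condition keeps $x_i$ in the open ball and gives $t/\bar t_i\le2$. This section studies an arbitrary admissible run. Section 5 constructs one.

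**4.1. Centrality.** Put $\eta_j=(56-8\cdot2^{-j})\delta^2$. For $j\ge0$ we have $48\delta^2\le\eta_j\le56\delta^2\le\delta$. We show by induction that every epoch at level $j$ starts with $\|\bar e_i\|_{\bar x_i}^*\le\eta_j$. This holds for the first epoch.

Drop the index $i$, and let $a=\|x-\bar x\|_{\bar x}\le\delta2^{-j}$. By (4.2),
$$e=(1-2^{-j}\sigma)\bar e-\big[g(x)-g(\bar x)-H(\bar x)(x-\bar x)\big].$$
Hence (3.1) gives, throughout the epoch,
$$\|e\|_x^*\le(1-2^{-j}\sigma)\eta_j+2a\eta_j+2a^2\le\eta_j-2^{-j}\sigma\eta_j+4\delta^22^{-j}.$$
The right side is at most $\eta_j+4\delta^22^{-j}=\eta_{j+1}$, as a fast renewal requires. At a slow renewal, $\sigma\eta_j\ge12\delta^2$. The right side is then at most $\eta_j-8\delta^22^{-j}$, which equals $\eta_{j-1}$ if $j\ge1$ and is below $\eta_0$ if $j=0$. This completes the induction.

**LEMMA 4.1.** *Throughout an admissible run, $\|e_i\|_{x_i}^*\le56\delta^2$ for all $i$.* □

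**4.2. The number of renewals.** Let $\theta=\log t$, and write a prime for $d/d\theta$. Define
$$a_i=\sqrt{w_i}\,\|x_i'\|_{\bar x_i},\qquad K=\int\sum_ia_i^2\,d\theta,\qquad S=\sum_{\text{epochs}}w_i2^{j}.$$
The last sum is over all epochs of all terms $i$, and $j$ is the level of the epoch. Both $K$ and $S$ are finite. We bound each in terms of the other.

An epoch at level $j$ that ends at age $\sigma$ has $\theta$-length $\log(1+\sigma8^{-j})\le\sigma8^{-j}$. Consequently
$$\int\sum_iw_i16^{j_i}\,d\theta\le S.\tag{4.5}$$

By (4.3), $w_iH(\bar x_i)x_i'=tb_i-A_i^Tv'$. Take the inner product with $x_i'$, sum over $i$, and use $\sum_iA_ix_i'=0$ and $tc_i=y_i+A_i^Tv$. The result is
$$\sum_ia_i^2=\sum_iw_i\Big(\frac{y_i}{w_i}+4^{j_i}\frac t{\bar t_i}\bar e_i\Big)^Tx_i'.$$
Equation (4.2) and Lemma 4.1 give $\|y_i/w_i\|_{\bar x_i}^*\le1+\delta+56\delta^2\le2$. By the Cauchy–Schwarz inequality,
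$$\sum_ia_i^2\le\sum_iw_i\big(2+2\cdot56\delta^24^{j_i}\big)^2\le8W+8\cdot56^2\delta^4\sum_iw_i16^{j_i}.$$
Integrating and using (4.5), we obtain
$$K\le8WL+8\cdot56^2\delta^4S.\tag{4.6}$$

For the other direction, consider an epoch of term $i$ at level $j$ that ends in a fast renewal. Its $\theta$-length is at most $8^{-j}/4$. By (4.4), $x_i$ moves at least $\delta2^{-j}/4$ in the fixed norm $\|\cdot\|_{\bar x_i}$. Over this epoch, therefore,
$$\int a_i^2\,d\theta\ge w_i\frac{(\delta2^{-j}/4)^2}{8^{-j}/4}=\frac{\delta^2}4\,w_i2^j.\tag{4.7}$$

Fix a term. Let $n_j$ be the number of its epochs at level $j$, and let $n_j^+$ count those that end in a fast renewal. The level starts at zero, so it falls from $j+1$ to $j$ at most $n_j^+$ times. Thus $n_j\le n_{j-1}^++n_j^+$ for $j\ge1$. An epoch at level zero that ends in a slow renewal has $\theta$-length at least $\log(5/4)>1/5$. Thus $n_0\le1+5L+n_0^+$. Together these give
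$$\sum_j2^jn_j\le6L+3\sum_j2^jn_j^+.$$
Multiply by $w_i$, sum over the terms, and apply (4.7):
$$S\le6WL+12K/\delta^2.\tag{4.8}$$

Since $96\cdot56^2\delta^2<1/3$, substituting (4.8) in (4.6) yields $K\le9WL+K/3$. Hence $K\le14WL$, and (4.8) bounds $S$.

**LEMMA 4.2.** *In an admissible run, $K=O(mL)$ and $S=O(mL)$, with absolute constants. In particular, there are $O(mL)$ renewals.* □

**4.3. The motion of clusters.** For a cluster $C$, define
$$J_C=\max_{i\in C}j_i,\qquad a_C=\Big(\sum_{i\in C}a_i^2\Big)^{1/2},\qquad \nu_C=2\cdot8^{J_C}+\delta^{-1}2^{J_C}a_C.$$
Take $p$ disjoint clusters. Summing over them, we have $\sum_C\int a_C^2\,d\theta\le K$ and $\sum_C\int d\theta\le pL$. By (4.5), also $\sum_C\int16^{J_C}d\theta\le S$. Hölder's inequality now gives
$$\sum_C\int8^{J_C}d\theta\le S^{3/4}(pL)^{1/4},\qquad \sum_C\int2^{J_C}a_C\,d\theta\le S^{1/4}K^{1/2}(pL)^{1/4}.$$
With Lemma 4.2 we obtain the estimate on which the implementation rests.

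**LEMMA 4.3.** *In an admissible run, any $p$ disjoint clusters satisfy $\sum_C\int\nu_C\,d\theta=O(Lm^{3/4}p^{1/4})$.* □

## 5. Complexity and implementation

Suppose that a hierarchy of size $M$ and width at most $k$ is given. We cannot afford to write out the state after every step. Instead, a cluster is *opened* only when enough motion has accumulated in it, and a term is renewed only while all larger clusters containing it are open.

**5.1. Search direction.** Let $t_C$ be the last time at which $C$ was opened, initially $t_0$. For $C=\{i\}$, let $t_C=\bar t_i$. Each cluster stores:

- the time $t_C$ and the values of $v(t_C)$ on $F_C$;
- the matrices $\Phi_C$, $P^{-1}$, and $Q_C$ of (2.3), for the data $G_i,b_i$ of (4.3);
- the numbers $2^{J_C}$ and $\mu_C=\max_{i\in C}8^{j_i}/\bar t_i$.

Consider a time $t\ge t_C$, before any further renewal in $C$. Put $s=t-t_C$, $\xi=v(t)-v(t_C)$, and $\Delta x_i=x_i(t)-x_i(t_C)$. Renewals elsewhere may have changed $\dot v$ many times. However, $G_i$ and $b_i$ have been constant for $i\in C$, so
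$$\Delta x_i=G_i(sb_i-A_i^T\xi),\qquad i\in C.\tag{5.1}$$

The row of $\sum_iA_i\Delta x_i=0$ belonging to an interior variable of $C$ involves only terms of $C$. By (5.1), it says that the corresponding partial derivative of $q_C$ vanishes at $(\xi,s)$. Hence the interior part of $\xi$ minimizes $q_C$. It follows that (2.3) recovers $\xi_{E_C}$, and that
$$Q_C(\xi_{\partial C},s)=\sum_{i\in C}w_i\|\Delta x_i\|_{\bar x_i}^2.\tag{5.2}$$

Define the *drift* of $C$ by
$$D_C(t)=\mu_Cs+\delta^{-1}2^{J_C}\sqrt{Q_C(\xi_{\partial C},s)}.$$
Given $v(t)$ on $\partial C$, we can compute $D_C(t)$ and $v(t)$ on $F_C$ in $O(k^2)$ operations. For a singleton, (5.1) gives $x_i$, $\sigma_i$, and $\rho_i$ within the same bound.

By (5.2), the triangle inequality, and $w_i\ge1$,
$$(\sigma_i+\rho_i)(t)\le(\sigma_i+\rho_i)(t_C)+D_C(t),\qquad i\in C,\tag{5.3}$$
where both sides use the current reference values. In an admissible run $t\mu_C\le2\cdot8^{J_C}$, so (5.2) also gives
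$$D_C(t)\le\int_{\log t_C}^{\log t}\nu_C\,d\theta.\tag{5.4}$$

**5.2. Step-size.** For $h\ge1$, let $\gamma_h=1/(2h(h+1))$, so that $\sum_h\gamma_h=1/2$. The root has empty boundary. Its drift is therefore a known positive multiple of $t-t_\Omega$, and we use it to set the step-size.

**ALGORITHM LAZY.**

*Step 1.* Initialize the state and reference values as in section 4, and compute the data of all clusters.

*Step 2.* Increase $t$ until $D_\Omega(t)=\gamma_R$ or $t=T$, whichever comes first.

*Step 3.* Call OPEN($\Omega$). If $t<T$, go to Step 2.

*Step 4.* Recover $v(T)$ by applying (2.3) to all clusters from the root downward. Return $u=v(T)/T$.

**PROCEDURE OPEN($C$).** {The current values of $v$ on $\partial C$ are known.}

*Step 1.* Compute the current values of $v$ on $F_C$.

*Step 2.* Examine each child $C'$. If $C'=\{i\}$, renew $i$ when $\sigma_i+\rho_i\ge1/2$, and update the data of $\{i\}$ accordingly. Otherwise, call OPEN($C'$) when $D_{C'}(t)\ge\gamma_{h(C')}$.

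*Step 3.* Set $t_C=t$ and bring the data of $C$ up to date.

The second condition in (4.4) holds by construction. To verify the first, fix a term $i$ and a time $t$ in a step, before the renewals that end the step. Let $\{i\}\subset C_1\subset\dots\subset C_l=\Omega$ be the clusters containing $i$. Then
$$\bar t_i\le t_{C_1}\le\dots\le t_{C_l}\le t.$$

At time $t_{C_1}$, the term was initialized, renewed, or found not to need renewal. Thus $(\sigma_i+\rho_i)(t_{C_1})<1/2$. For $r<l$, either $t_{C_r}=t_{C_{r+1}}$, or $C_r$ was examined at time $t_{C_{r+1}}$ and its drift was below $\gamma_{h(C_r)}$. Finally, $D_\Omega(t)\le\gamma_R$. The ranks of the $C_r$ are distinct, so repeated use of (5.3) gives
$$(\sigma_i+\rho_i)(t)\le\tfrac12+\sum_{r=1}^l\gamma_{h(C_r)}\le1.$$
In particular, $x_i$ stays in the open ball and the next renewals are well defined. By induction on the steps, we have the following lemma.

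**LEMMA 5.1.** *Every finite initial sequence of steps of Algorithm LAZY is an admissible run.* □

**5.3. Operation count.** Apart from the opening of the root at time $T$, a cluster of rank $h\ge1$ is opened only when its drift is at least $\gamma_h$. The clusters of rank $h$ are disjoint, and there are at most $M\beta^h$ of them. By (5.4), Lemma 4.3, and $m\le M$, their total number of openings is
$$O\big(MLh^2\beta^{h/4}\big).\tag{5.5}$$
The sum over $h$ is $O(ML)$. This holds for every finite initial sequence of steps, so the algorithm terminates. Leaving the matrix updates aside, each opening costs $O(k^2)$ operations.

For fixed $k$ the count is now complete, since the matrices of an opened cluster can be recomputed from those of its children in $O(k^3)$ operations. The dependence on $k$ can be reduced as follows.

Let $h_0=O(\log(2k))$ be the least integer with $\beta^{h_0}\le(2k)^{-8}$. We recompute from scratch at ranks above $h_0$. Since
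$$\sum_{h>h_0}h^2\beta^{h/4}=O(\beta^{h_0/8})=O(1/k),$$
this costs $O(Mk^2L)$ in all.

At ranks up to $h_0$ we pass lists of rank-one changes upward. Using Cholesky factors of the new and old $G_i$, a renewal adds $d$ squares of linear forms to $\Phi_{\{i\}}$ and then subtracts $d$ others. These forms are found in $O(dk^2)$ operations. Each intermediate form dominates the old or the new one, so all blocks $P$ remain positive definite.

Suppose that $\Phi_C$ changes by $\alpha zz^T$, with $z=(z_1;z_2)$ split as in (2.3). Put
$$\tilde\alpha=\frac{\alpha}{1+\alpha z_1^TP^{-1}z_1},\qquad \tilde z=z_2-B^TP^{-1}z_1.$$
By the Sherman–Morrison formula, $P^{-1}$ changes by $-\tilde\alpha P^{-1}z_1z_1^TP^{-1}$, and $Q_C$ changes by $\tilde\alpha\tilde z\tilde z^T$. Thus one change is processed in $O(k^2)$ operations and produces one change for the parent. An opened cluster with $E_C=\emptyset$ need not process the changes individually. It adds the two matrices of its children and concatenates their lists, in $O(k^2)$ operations.

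A renewal therefore costs $O(dk^2(1+h_0))$ operations. It costs only $O(dk^2)$ if $E_C=\emptyset$ for all $C\ne\Omega$; call such a hierarchy *flat*. There are $O(mL)$ renewals, and Steps 1 and 4 of the algorithm cost $O(mdk^2)$. Lemmas 3.1 and 4.1 bound the final error by $2W/T=\epsilon f(u^0)$. If $f(u^0)=0$, we simply return $u^0$. We have proved the following theorem.

**THEOREM 5.2.** *Assume (2.4). Given a hierarchy of size $M$ and width at most $k$, a point $u^0$, and $0<\epsilon\le1$, a point $u$ with $f(u)-f^*\le\epsilon f(u^0)$ can be computed in $O(Mdk^2\log(2k)\log(2/\epsilon))$ operations. For a flat hierarchy, the factor $\log(2k)$ may be omitted.* □

**5.4. Initial point.** A least-squares solution is within a factor $\sqrt m$ of optimal, but starting there would add $\log m$ to $L$. We avoid this by solving coarser problems first.

Let $Q_C^0$ be the form $Q_C$ for $G_i=I$ and $b_i=c_i$. Put $f_0=f$ and
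$$f_r(u)=\sum_{C\in\mathcal P_r}\sqrt{Q_C^0(u_{\partial C},1)},\qquad 1\le r\le R.$$
The variables of $f_r$ are those on the boundaries of the clusters in $\mathcal P_r$. In particular, $f_R$ has no variables.

For $1\le r<R$, one Cholesky factorization per cluster, at cost $O(k^3)$, writes $f_r$ as a sum of norms in $R^{k+1}$. The partitions $\mathcal P_r,\dots,\mathcal P_R$ induce a hierarchy for it of size $M\beta^r$ and width at most $k$. Condition (2.4) is inherited, because the matrix that plays the role of $AA^T$ is a Schur complement of $AA^T$.

Let $r<r'$. Each term of $f_{r'}$ arises from at most $2^{r'-r}$ terms of $f_r$, by taking the square root of their sum of squares and minimizing over the variables interior to the merged cluster. For $p$ nonnegative numbers,
$$\Big(\sum z_l^2\Big)^{1/2}\le\sum z_l\le\sqrt p\,\Big(\sum z_l^2\Big)^{1/2}.$$
The first inequality shows that the optimal values satisfy $f_{r'}^*\le f_r^*$. The second shows that back substitution by (2.3) extends any point $\hat u$ for $f_{r'}$ to a point $u$ with $f_r(u)\le2^{(r'-r)/2}f_{r'}(\hat u)$. Hence
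$$f_{r'}(\hat u)\le2f_{r'}^*\quad\Longrightarrow\quad f_r(u)\le2^{1+(r'-r)/2}f_r^*.\tag{5.6}$$

Let $r_0=\min\{R,h_0\}$, and start from the trivial problem $f_R$. For $r=R-1$ down to $r_0$, extend the point found for $f_{r+1}$ and apply Theorem 5.2 to $f_r$ with accuracy $1/3$. By (5.6), the new point has value at most $(1+2\sqrt2/3)f_r^*\le2f_r^*$, so the process can continue. Every $r$ used here is at least $h_0$. These stages therefore cost
$$O\Big(\sum_{r\ge h_0}M\beta^rk^3\log(2k)\Big)=O(M)$$
operations, once the forms $Q_C^0$ are known.

Now extend the point for $f_{r_0}$ directly to a point $u^0$ for $f$, in $O(mk^2)$ operations. By (5.6), $f(u^0)\le\Gamma f^*$, where $\Gamma=2^{1+r_0/2}\le(2k)^{O(1)}$. A last application of Theorem 5.2, with accuracy $\epsilon/\Gamma$, gives relative error $\epsilon$. Together with the reduction to (2.4), this proves our main result.

**THEOREM 5.3.** *Let problem (2.1) be given with a hierarchy of size $M$ and width at most $k$, and let $0<\epsilon\le1$. A point $u$ with $f(u)\le(1+\epsilon)f^*$ can be computed deterministically in*
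$$O\big(Mdk^2\log(2k)\log(2k/\epsilon)\big)$$
*operations. For a flat hierarchy, the factor $\log(2k)$ may be omitted.* □

For an unstructured problem, let every variable occur in every term, and pair the clusters arbitrarily in each round. This hierarchy is flat, with $M=m$ and $k=n$.

**COROLLARY 5.4.** *Every instance of (2.1) can be solved to relative error $\epsilon$ in $O(mn^2d\log(2n/\epsilon))$ operations.* □

This is within the cost of $O(\log(2n/\epsilon))$ of the iterations in [23, Theorem 5.2].

## 6. Applications

We now construct hierarchies of linear size from tree decompositions and apply Theorem 5.3 to location problems.

**6.1. Problems of small treewidth.** A *tree decomposition* of (2.1) is a tree with a set of variables, called a bag, at each vertex. The bags containing any one variable must form a subtree, and each term $i$ must be assigned to a bag containing $V_i$. Suppose that there are $O(m)$ bags, each of size at most $k$. We use the standard contraction procedure [1, 19] and include its analysis for completeness.

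For each term $i$, attach a new leaf with bag $V_i$ to the assigned bag, and identify the term with the new edge. The enlarged tree has $M=O(m)$ edges. We contract it in rounds. Every current edge represents a subtree of the enlarged tree, initially itself. These subtrees partition the original edges, and two of them meet only at a common end of their current edges.

Suppose that the current tree has $p\ge2$ edges, and order the edges cyclically around each vertex. Each vertex of degree two proposes the pair of its edges. Each leaf proposes its edge together with the next edge around its neighbor. There are more than $p/2$ proposals, since a tree has more leaves than vertices of degree at least three.

An edge lies in at most four proposals: one from each end, and one from a leaf whose edge precedes it at each end. Thus a chosen pair meets at most seven proposals, including itself. A greedy pass finds at least $p/14$ edge-disjoint pairs in $O(p)$ operations.

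Each chosen pair is a path on three vertices. Delete its proposer, and replace the pair by one edge that joins the other two vertices and represents the union of the two subtrees. All edges at a proposer lie in its own pair, so these replacements do not interfere and preserve the properties above. At most $\beta p$ edges remain.

After $h$ rounds, let $\mathcal P_h$ consist of the nonempty sets of terms represented by the current edges. Stop when only one such set is left. This yields a hierarchy of size $M$ in $O(m)$ operations.

If a variable occurs in terms $i\in C$ and $i'\notin C$, it lies in every bag on the path between their leaves. That path passes through an end of the edge representing $C$. Thus $\partial C$ is covered by the bags at the two ends. Merged edges share an end, so $|F_C|\le3k$. Theorem 5.3 now gives the following result.

**THEOREM 6.1.** *Given a tree decomposition of (2.1) with $O(m)$ bags of at most $k$ variables, a point of relative error $\epsilon\in(0,1]$ can be computed deterministically in $O(mdk^2\log(2k)\log(2k/\epsilon))$ operations.* □

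**6.2. The EMFL problem.** Consider a graph with $m$ links, nonnegative link weights $\kappa_{ab}$, and no isolated vertices. Some vertices are existing facilities with known positions $z_a\in R^d$. The others are new facilities, to be placed so as to minimize
$$\sum_{\text{links }ab}\kappa_{ab}\|z_a-z_b\|.\tag{6.1}$$
This is an instance of (2.1). The variables occurring in a link are the coordinates of its movable ends.

Suppose that the subgraph on the new facilities has treewidth at most a constant $\tau$. Bodlaender's algorithm [2] finds, in $O(m)$ time, a tree decomposition of this subgraph with $O(m)$ bags of at most $\tau+1$ facilities. Root it and record the highest bag containing each facility.

For a link between two new facilities, the deeper of the two recorded bags contains both ends, and we assign the link to it. Any other link is assigned to the recorded bag of its movable end, or to an arbitrary bag if it has none. Replacing each facility by its $d$ coordinates, we may apply Theorem 6.1 with $k=(\tau+1)d$.

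**THEOREM 6.2.** *Fix $d$ and $\tau$. If the graph on the new facilities has treewidth at most $\tau$, then the EMFL problem (6.1) with $m$ links can be solved deterministically to relative error $\epsilon\in(0,1]$ in $O(m\log(2/\epsilon))$ operations.* □

**6.3. The SMT problem under a given topology.** A *tree topology* is a tree whose vertices are regular points, with given positions, and Steiner points, whose positions are free. It is a *full Steiner topology* if the regular points have degree one and the Steiner points have degree three. With $N$ regular points, such a topology has $2N-3$ edges.

The shortest network under a tree topology is the solution of (6.1) on that tree. The Steiner points induce a forest, so Theorem 6.2 applies with $\tau=1$. Nothing in the analysis requires the optimal edges to have positive length or the optimum to be unique.

To compare with (1.1), take a full Steiner topology with unit weights, and let $\bar c$ be the diameter of the regular points. Placing all Steiner points at one regular point shows that $f^*\le N\bar c$. Relative error $\epsilon/(N\bar c)$ therefore implies absolute error $\epsilon$.

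**THEOREM 6.3.** *Fix the dimension $d$. For every tree topology with $N$ vertices and nonnegative edge weights, and every $0<\epsilon\le1$, a network of cost at most $1+\epsilon$ times the minimum under that topology can be computed deterministically in*
$$O\big(N\log(2/\epsilon)\big)$$
*operations. For a full Steiner topology with unit weights on $N$ regular points of diameter $\bar c$, absolute error $\epsilon\le\bar c$ is reached in $O(N(\log(\bar c/\epsilon)+\log N))$ operations.* □

The second bound is (1.1) divided by $\sqrt N$. The first has no logarithm of $N$ at all. Its dependence on $N$ cannot be improved, since a full topology has a linear number of positions to report.

## 7. Conclusions

We have shown that a sum of Euclidean norms with a given decomposition of bounded width can be minimized at linear cost per digit of relative accuracy. In fixed dimension, each digit of the shortest network under a tree topology thus costs a constant multiple of one least-squares solution on the same tree. The algorithm is deterministic and needs no nondegeneracy or conditioning assumption.

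Our bounds count exact real operations, and we have not analyzed rounding errors. The constants are large and have not been optimized, and we report no computational experiments. We leave open whether the factor $\log(2/\epsilon)$ can be reduced while the dependence on $N$ stays linear.
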